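# Linear Convergence without Strong Convexity in Retraction-Convex Multiobjective Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian multiobjective proximal gradient method has a known $\mathcal O(1/k)$ rate on retraction-convex problems. We ask whether convergence can really be sublinear when the limit minimizes none of the individual objectives. In Euclidean space it can. We characterize the retractions for which it cannot, with one necessary and sufficient condition for smooth problems and another for composite problems. Under these conditions the method and its inexact and trust-region variants converge linearly, although no strong convexity, error bound or Łojasiewicz inequality is assumed. For the exponential map of a symmetric space, both conditions hold exactly when the space is irreducible. For the polar retraction on spheres and Stiefel manifolds, the condition for smooth problems holds and the condition for composite problems fails.

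**Keywords:** Riemannian optimization, Multiobjective optimization, Proximal gradient method, Retraction-convexity, Linear convergence, Symmetric spaces

**MSC Classification:** 90C29, 65K05, 53B21, 53C35

## 1 Introduction

A retraction $R$ provides a chart $R_x^{-1}$ around each point $x$ of a manifold. Huang and Wei [1] call a function retraction-convex if it is convex in all of these charts, and they used this notion to obtain an $\mathcal O(1/k)$ rate for the Riemannian proximal gradient method.

In multiobjective optimization, steepest descent [2] and the proximal gradient method [3] decrease all objectives simultaneously, without fixing weights in advance. On convex Euclidean problems the latter has rate $\mathcal O(1/k)$, and it converges linearly under strong convexity or a Polyak–Łojasiewicz inequality [4]. Chen [5] joined these two lines of work in the Riemannian multiobjective proximal gradient method (RMPGM). Under retraction-convexity, that paper proves an $\mathcal O(1/k)$ rate for RMPGM, global convergence of an inexact variant, and $\mathcal O(\epsilon^{-2})$ complexity of a trust-region variant.

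The linear rates that we know of on manifolds require more of the objectives. For one objective, they use a Kurdyka–Łojasiewicz exponent [1], strong retraction-convexity [6], or strong geodesic convexity [7]. For several objectives, they assume a vector Łojasiewicz-type inequality [8, 9].

With several objectives, the limit may be a *trade-off point*, meaning that it minimizes none of them. We ask for which retractions the convergence to such a point is automatically linear. The reason to expect any gain is the following. At a Pareto stationary trade-off point, nonzero gradients cancel in a weighted sum. The Hessian of that sum is the same in every chart, while the Hessians of the summands depend on the chart. If the sum is degenerate in a direction, convexity forces every summand to be degenerate in that direction in all charts at once. For many retractions this is impossible.

We obtain the following results.

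- **Linear convergence:** We define *straight* and *flat* pairs of tangent vectors, in terms of the retraction alone. If there is no straight pair at a trade-off accumulation point, all three methods of [5] converge to it linearly. For smooth problems it suffices that there is no flat pair (Theorem 1 and Corollary 1).
- **Necessity:** Both conditions are necessary, for every retraction on every manifold (Theorem 2).
- **Standard retractions:** We decide the conditions in the cases below (Section 5). These include Grassmann and Stiefel manifolds, which generally have planes of zero curvature.

| Retraction and manifold | Smooth problems | Composite problems |
|---|---|---|
| Exponential, no zero sectional curvature at the limit | linear | linear |
| Exponential, irreducible symmetric space | linear | linear |
| Exponential, $\mathrm{St}(N,r)$ with the canonical metric, $N\ne4$ | linear | linear |
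| Polar, $\mathrm{St}(N,r)$, including the sphere | linear | can be sublinear |
| Product retraction, including $x+\eta$ on $\mathbb R^n$ | can be sublinear | can be sublinear |

The table concerns convergence to trade-off points in dimension at least two, with $N\ge3$ and $1\le r<N$.

For the exponential map, the curves underlying retraction-convexity are the $c$-segments of optimal transport [10, 11], used in optimization in [12]. Sets that are strongly convex in every normal chart are studied in [13], where this property is a hypothesis. Our passage from quadratic growth to a linear rate follows a standard pattern [14, 15]. What is new is that the growth follows from plain retraction-convexity, together with the exact description of when it does.

Section 2 fixes the setting. Section 3 proves linear convergence, Section 4 proves the converse, and Section 5 treats specific retractions. Section 6 concludes.

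## 2 Preliminaries

Let $\mathcal M$ be a smooth connected Riemannian manifold of dimension $n\ge2$, with distance $d$, Levi-Civita connection $\nabla$, curvature tensor $\mathrm{Rm}$, and a smooth retraction $R$.

We work in an open set $\Omega$ on which $R$ has a smooth inverse. This is a smooth map $(x,y)\mapsto R_x^{-1}(y)\in T_x\mathcal M$ on $\Omega\times\Omega$ with $R_x(R_x^{-1}(y))=y$ and $R_x^{-1}(x)=0$. Every point has such a neighborhood. We write $\Omega_x:=R_x^{-1}(\Omega)$, an open subset of $T_x\mathcal M$.

The problem is
$$\min_{x\in\Omega}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i,$$
with respect to the componentwise order $\preceq$. We call it *smooth* if all $g_i$ vanish.

**Definition 1** ([1, 5]). A function $h:\Omega\to\mathbb R$ is *retraction-convex* if, for every $x\in\Omega$, the function $h\circ R_x$ on $\Omega_x$ has a supporting affine minorant at each point. A $C^1$ function $h$ is *$L$-retraction-smooth* if
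$$h(R_x(\eta))\le h(x)+\langle\operatorname{grad}h(x),\eta\rangle+\tfrac L2\|\eta\|^2\qquad(x\in\Omega,\ \eta\in\Omega_x).$$

Equivalently, $h$ is retraction-convex if each $h\circ R_x|_{\Omega_x}$ extends to a convex function $T_x\mathcal M\to\mathbb R\cup\{+\infty\}$. Such an $h$ is locally Lipschitz, and its Clarke subdifferential $\partial h$ corresponds to the convex subdifferential in each chart. Put
$$\Lambda_x(y,z):=\mathrm DR_x(R_x^{-1}(y))\big[R_x^{-1}(z)-R_x^{-1}(y)\big]\in T_y\mathcal M.$$
The subgradient inequality in the chart $R_x^{-1}$ then reads
$$h(z)\ge h(y)+\langle\zeta,\Lambda_x(y,z)\rangle\qquad(x,y,z\in\Omega,\ \zeta\in\partial h(y)).\tag{1}$$

**Assumption 1.** All $f_i$ and $g_i$ are retraction-convex, all $f_i$ are $L$-retraction-smooth, and $\omega_{x_0}:=\{x\in\Omega:F(x)\preceq F(x_0)\}$ is compact.

The rate analysis in [5] also assumes a comparison inequality for inverse retractions, which we do not need.

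A point $p\in\Omega$ is a *trade-off point* if it minimizes no $F_i$ on $\Omega$. By (1), this means that $0\notin\partial F_i(p)$ for all $i$. A *multiplier* at $y$ consists of weights $\lambda$ in the unit simplex and subgradients $\zeta_i\in\partial F_i(y)$ with $\sum_i\lambda_i\zeta_i=0$. As in [4, 5], progress is measured by the merit function
$$u_0(x):=\sup_{y\in\Omega}\min_i\,\{F_i(x)-F_i(y)\}\ge0.$$

Finally, for $x,y\in\Omega$ and $v\in T_y\mathcal M$, consider the curve
$$c_v(t):=R_x\big(R_x^{-1}(y)+t\,\mathrm DR_x^{-1}(y)[v]\big).$$
It leaves $y$ with velocity $v$ and is a straight line in the chart $R_x^{-1}$. Its covariant acceleration at $t=0$ has the form $A_x^y(v,v)$, where $A_x^y$ is a symmetric bilinear map depending smoothly on $(x,y)$.

In normal coordinates at $y$, the map $\Lambda_x(y,\cdot)$ is the local inverse of $v\mapsto c_v(1)=v+\frac12A_x^y(v,v)+O(\|v\|^3)$. Hence
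$$\Lambda_x(y,\operatorname{Exp}_yu)=u-\tfrac12A_x^y(u,u)+O(\|u\|^3).\tag{2}$$
This expansion is locally uniform in $(x,y)$ and may be differentiated in $u$.

## 3 Linear convergence of the proximal gradient method

For $\eta\in\Omega_x$, let
$$\psi_x(\eta):=\max_i\big\{\langle\operatorname{grad}f_i(x),\eta\rangle+g_i(R_x(\eta))-g_i(x)\big\}.$$

**Algorithm 1** (RMPGM [5]). Choose $x_0\in\Omega$ and $\tilde L>L$. For $k=0,1,\dots$, set
$$\eta_k=\operatorname*{argmin}_{\eta\in\Omega_{x_k}}\Big\{\psi_{x_k}(\eta)+\tfrac{\tilde L}2\|\eta\|^2\Big\},\qquad x_{k+1}=R_{x_k}(\eta_k).$$

By retraction-smoothness, any $\eta$ with nonpositive model value decreases every $F_i$ by at least $\frac{\tilde L-L}2\|\eta\|^2$. Such vectors lie in the compact set $R_{x_k}^{-1}(\omega_{x_0})$, so a minimizer exists. It is unique by strong convexity. With $\beta=(\tilde L-L)/2$ and $\kappa=\tilde L$, the steps satisfy
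$$\min_i\{F_i(x_k)-F_i(x_{k+1})\}\ge\beta\|\eta_k\|^2,\qquad \operatorname{dist}\big(0,\partial\psi_{x_k}(\eta_k)\big)\le\kappa\|\eta_k\|.\tag{3}$$
We call any sequence $x_{k+1}=R_{x_k}(\eta_k)$ with $\eta_k\in\Omega_{x_k}$ *admissible* if it satisfies (3) for some $\beta,\kappa>0$.

### 3.1 Quadratic growth near trade-off points

**Definition 2.** An orthonormal pair $(v,\zeta)$ in $T_p\mathcal M$ is

- *straight* if the number $\langle\zeta,A_x^p(v,v)\rangle$ is independent of $x$ for $x$ near $p$;
- *flat* if the linear form $\langle\zeta,A_x^p(v,\cdot)\rangle$ is independent of $x$ for $x$ near $p$.

Every flat pair is straight. The differences $A_x^p-A_{x'}^p$ do not depend on the metric. Regarding $\zeta$ as a covector, we see that the existence of either kind of pair is a property of $R$ alone.

**Assumption 2.** The point $p$ is a trade-off point. Moreover, either there is no straight pair at $p$, or the problem is smooth and there is no flat pair at $p$.

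**Lemma 1.** *Under Assumptions 1 and 2, there are a neighborhood $U$ of $p$ and $c>0$ such that*
$$\max_{i:\,\lambda_i>0}\{F_i(z)-F_i(y)\}\ge c\,d(y,z)^2$$
*for all $y,z\in U$ and every multiplier $(\lambda,\zeta_1,\dots,\zeta_m)$ at $y$.*

*Proof.* Suppose not. Then there are points $y_j,z_j\to p$ with $t_j:=d(y_j,z_j)>0$, and multipliers $(\lambda^j,\zeta^j_1,\dots,\zeta^j_m)$ at $y_j$, such that
$$\delta_j:=\max_{l:\,\lambda^j_l>0}\{F_l(z_j)-F_l(y_j)\}<t_j^2/j.$$
Write $z_j=\operatorname{Exp}_{y_j}(t_jv_j)$ with $\|v_j\|=1$. Along a subsequence, $\lambda_i^j\ge1/m$ for a fixed index $i$, $v_j\to v$, and $\zeta_i^j\to\zeta\in\partial F_i(p)$. Since $p$ is a trade-off point, $\zeta\ne0$.

For $x\in\Omega$ and $u$ in a ball of fixed small radius in $T_{y_j}\mathcal M$, define
$$B^x_{l,j}(u):=F_l(\operatorname{Exp}_{y_j}u)-F_l(y_j)-\langle\zeta_l^j,\Lambda_x(y_j,\operatorname{Exp}_{y_j}u)\rangle.$$
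These functions are nonnegative by (1). The terms that depend on $x$ cancel in the weighted sum, so
$$0\le\sum_l\lambda_l^jB^x_{l,j}(t_jv_j)=\sum_l\lambda_l^j\big(F_l(z_j)-F_l(y_j)\big)\le\delta_j.$$
Using $\lambda_i^j\ge1/m$ and the definition of $\delta_j$, we obtain, for every $x\in\Omega$,
$$0\le B^x_{i,j}(t_jv_j)\le m\delta_j,\qquad |F_i(z_j)-F_i(y_j)|\le m\delta_j.\tag{4}$$
In particular, $|\langle\zeta_i^j,\Lambda_p(y_j,z_j)\rangle|\le2m\delta_j$. Dividing by $t_j$ and using (2) gives $\langle\zeta,v\rangle=0$.

Now fix $x\in\Omega$. By (2),
$$B^x_{i,j}(u)-B^p_{i,j}(u)=\tfrac12\big\langle\zeta_i^j,(A_x^{y_j}-A_p^{y_j})(u,u)\big\rangle+O(\|u\|^3).\tag{5}$$
Set $u=t_jv_j$ and divide by $t_j^2$. By (4), the limit gives $\langle\zeta,(A_x^p-A_p^p)(v,v)\rangle=0$. Thus $(v,\zeta/\|\zeta\|)$ is straight, which contradicts the first alternative of Assumption 2.

Suppose finally that the problem is smooth. For $z=\operatorname{Exp}_{y_j}u$ and $z'=\operatorname{Exp}_{y_j}u'$, we have
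$$R_z^{-1}(z')=\mathrm D\operatorname{Exp}_{y_j}(u)[u'-u]+O(\|u'-u\|^2).$$
Since $f_i$ is retraction-smooth and $\Lambda_x$ is smooth, the function $B=B^x_{i,j}$ therefore satisfies
$$0\le B(u')\le B(u)+\mathrm DB(u)[u'-u]+C\|u'-u\|^2,$$
with $C$ independent of $j$. Take $u=t_jv_j$, and let $u'-u$ have length $t_j/\sqrt j$ in the direction of steepest descent. By (4),
$$\|\mathrm DB^x_{i,j}(t_jv_j)\|\le(m+C)\,t_j/\sqrt j.$$
The same argument applies with $p$ in place of $x$. Differentiate (5) at $t_jv_j$, divide by $t_j$, and pass to the limit. This gives $\langle\zeta,(A_x^p-A_p^p)(v,\cdot)\rangle=0$. The pair is flat, which contradicts the second alternative. ∎

### 3.2 Convergence rate analysis

**Lemma 2.** *Let Assumption 1 hold and let $\{x_k\}$ be admissible.*

1. *For $z\in\omega_{x_0}$, the supremum defining $u_0(z)$ is attained. Every maximizer $y$ satisfies $F(y)\preceq F(z)$ and has a multiplier with $F_i(z)-F_i(y)=u_0(z)$ whenever $\lambda_i>0$.*
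2. *Let $y_k$ be a maximizer for $z=x_k$. There is $M>0$ such that*
$$\beta\|\eta_k\|^2\le u_0(x_k)-u_0(x_{k+1}),\tag{6}$$
$$u_0(x_{k+1})\le\tfrac L2\|\eta_k\|^2+M\|\eta_k\|\,d(x_{k+1},y_{k+1}).\tag{7}$$
*In particular, $u_0(x_k)\to0$.*

*Proof.* Since $u_0(z)\ge0$, the supremum may be restricted to the compact set $\{y:F(y)\preceq F(z)\}$, and all maximizers lie in this set. A maximizer $y$ minimizes $\max_i\{F_i(\cdot)-F_i(z)\}$ on $\Omega$. The subdifferential rule for a maximum of convex functions, in the chart $R_y^{-1}$, gives the multiplier.

Inequality (6) follows from the first part of (3). By the second part, there are weights $\lambda$ in the simplex and vectors $w_i\in\partial(g_i\circ R_{x_k})(\eta_k)$ with
$$\Big\|\sum_i\lambda_i(\operatorname{grad}f_i(x_k)+w_i)\Big\|\le\kappa\|\eta_k\|.$$
For $\xi=R_{x_k}^{-1}(y_{k+1})$, convexity and smoothness give
$$\begin{aligned}F_i(y_{k+1})&\ge f_i(x_k)+\langle\operatorname{grad}f_i(x_k),\xi\rangle+g_i(x_{k+1})+\langle w_i,\xi-\eta_k\rangle\\&\ge F_i(x_{k+1})-\tfrac L2\|\eta_k\|^2+\langle\operatorname{grad}f_i(x_k)+w_i,\xi-\eta_k\rangle.\end{aligned}$$
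The maps $R_x^{-1}$, $x\in\omega_{x_0}$, are uniformly Lipschitz on the compact set $\omega_{x_0}$. Averaging with the weights $\lambda_i$ therefore yields (7). Finally, (6) gives $\|\eta_k\|\to0$, and then (7) gives $u_0(x_k)\to0$. ∎

**Theorem 1.** *Let Assumption 1 hold, and let an admissible sequence $\{x_k\}$ have an accumulation point $p$ satisfying Assumption 2. Then $p$ is the only point $y\in\Omega$ with $F(y)\preceq F(p)$, so it is Pareto optimal. Moreover, there are $q\in(0,1)$ and $C>0$ such that, for all large $k$,*
$$u_0(x_{k+1})\le q\,u_0(x_k),\qquad \|\eta_k\|+d(x_k,p)+\|F(x_k)-F(p)\|\le Cq^{k/2}.$$

*Proof.* The vectors $F(x_k)$ decrease to $F(p)$, so $0\le u_0(p)\le u_0(x_k)\to0$. Thus $p$ is itself a maximizer for $z=p$, and it has a multiplier by Lemma 2. By Lemma 1, no $z\in U\setminus\{p\}$ satisfies $F(z)\preceq F(p)$. If some $z\in\Omega\setminus\{p\}$ did, convexity would give the same inequality at $R_p(tR_p^{-1}(z))\in U\setminus\{p\}$ for small $t>0$. This proves the first assertion.

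Every accumulation point $y$ of $\{x_k\}$ or $\{y_k\}$ satisfies $F(y)\preceq F(p)$. By compactness, both sequences converge to $p$. For large $k$, apply Lemma 1 with $z=x_k$ and the multiplier at $y_k$ from Lemma 2. This gives
$$u_0(x_k)\ge c\,d(x_k,y_k)^2.$$
Insert this bound into (7). By Young's inequality,
$$u_0(x_{k+1})\le C_1\|\eta_k\|^2,\qquad C_1:=L+M^2/c.$$
Together with (6), this proves the contraction with $q=C_1/(C_1+\beta)$.

Then (6) gives $\|\eta_k\|=O(q^{k/2})$. Since $d(x_k,x_{k+1})=O(\|\eta_k\|)$, summation gives $d(x_k,p)=O(q^{k/2})$. The bound on the objective values follows because $F$ is locally Lipschitz. ∎

**Remark 1.** If $\omega_{x_0}$ contains no minimizer of an individual objective, then every accumulation point is a trade-off point. The proof uses neither uniqueness of the multipliers nor strict complementarity.

### 3.3 Inexact and trust-region versions

For the two variants in [5], trial steps are again understood to lie in $\Omega_{x_k}$, where the convexity assumptions apply.

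**Corollary 1.** *Let Assumption 1 hold. If RMPGM, its inexact variant or its trust-region variant has an accumulation point satisfying Assumption 2, then it converges to that point R-linearly. It reaches $\|\eta_k\|\le\epsilon$ in $\mathcal O(\log(1/\epsilon))$ iterations.*

*Proof.* The inexact variant [5, Sect. 4] accepts a step with nonpositive model value and a model subgradient of norm at most $\varepsilon_k\|\eta_k\|$, where $\varepsilon_k\to0$. Hence (3) holds with $\beta=(\tilde L-L)/2$ and $\kappa=\tilde L+\sup_k\varepsilon_k$.

The trust-region variant replaces $\tilde L$ by an adaptive parameter $\sigma_k$. By [5, Sect. 5.1], this parameter stays in an interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Also, each accepted step decreases all objectives by at least $\frac12s_1\sigma_{\min}\|\eta_k\|^2$, where $s_1>0$ is the acceptance threshold. The accepted steps thus satisfy (3) with $\kappa=\sigma_{\max}$. Each rejection multiplies $\sigma_k$ by at least a fixed factor $\tau_2>1$, so the number of consecutive rejections is bounded.

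Unless the method terminates finitely, Theorem 1 applies in each case. ∎

## 4 Necessity of the conditions

**Theorem 2.** *Suppose that $R$ has a straight pair at $p$. Then there is a bi-objective problem on a neighborhood $\Omega$ of $p$, satisfying Assumption 1, with the following properties. The point $p$ is a trade-off point, and an RMPGM sequence converges to $p$ with*
$$d(x_k,p)\ge c/k,\qquad u_0(x_k)\ge c/k^3\qquad(k\ge1)$$
*for some $c>0$. If the pair is flat, the problem can be chosen smooth, with objectives of class $C^2$.*

*Proof.* Let $(v,\zeta)$ be the pair. Use the chart $R_p^{-1}$ with an orthonormal basis beginning with $v,\zeta$. Write points as $y=(a,b)$, where $b=(s,w)\in\mathbb R\times\mathbb R^{n-2}$. Write vectors as $u=(u_a,u_b)$, and let $|\cdot|$ be the coordinate norm. Then $p=0$, and the metric is $I+O(|y|)$. The objectives will be
$$F_\pm(y)=\phi(y)\pm s.$$

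*Step 1: the objectives.* Straight lines of the chart $R_x^{-1}$ satisfy $\ddot y=\Gamma_x(y)(\dot y,\dot y)$ in our coordinates, where $\Gamma_x(y)=A_x^y-A_p^y$. Along such a line, with velocity $u$, the second derivative of $F_\pm$ is
$$\mathrm D^2\phi[u,u]+\mathrm D\phi[\Gamma_x(y)(u,u)]\pm\Gamma^s_x(y)(u,u),\tag{8}$$
where $\Gamma^s$ is the $s$-component. Since $\Gamma$ is smooth and vanishes for $x=0$,
$$|\Gamma_x(y)|\le C|x|,\qquad|\Gamma_x(y)-\Gamma_x(0)|\le C|x||y|.$$
We choose $\phi$ and a nonnegative quadratic form $Q_y$ so that, for small $x$ and small $y\ne0$,
$$\mathrm D^2\phi[u,u]\ge cQ_y(u),\qquad|\mathrm D\phi|\,|u|^2\le CQ_y(u),\qquad|\Gamma_x^s(y)(u,u)|\le C|x|Q_y(u).\tag{9}$$

If the pair is flat, then $\Gamma_x^s(0)(v,\cdot)=0$, and (9) holds with
$$\phi=|b|^2+|y|^3,\qquad Q_y(u)=|y||u|^2+|u_b|^2.$$

If the pair is only straight, then $\Gamma_x^s(0)(v,v)=0$, so
$$|\Gamma_x^s(y)(u,u)|\le C|x|\big(|y||u|^2+|u_a||u_b|+|u_b|^2\big).$$
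In this case take
$$\rho=(a^4+|b|^2)^{1/4},\qquad\phi=(a^2+\rho^2)^{3/2},\qquad Q_y(u)=\rho u_a^2+|u_b|^2/\rho.$$
The third bound in (9) follows from $|y|\le2\rho$ and $2|u_a||u_b|\le Q_y(u)$, for $\rho\le1$.

To prove the other two bounds, put $P=(a^2,b)$. The function $\rho^2=|P|$ is convex in $y$, so $\mathrm D^2\phi[u,u]>0$ when $y\ne0$ and $u_a\ne0$. If $u_a=0$ and $u\ne0$, then $\mathrm D^2\phi[u,u]$ is a combination with positive coefficients of
$$|u|^2-\langle u,P/|P|\rangle^2\quad\text{and}\quad\langle u,P/|P|\rangle^2,$$
so it is again positive. Compactness of $\{\rho=1\}$ and the identity $\phi(ta,t^2b)=t^3\phi(a,b)$ now give the first bound in (9). They also give
$$\partial_a\phi=O(\rho^2),\qquad\partial_b\phi=O(\rho),$$
which implies the second. We also record that $\rho^3\le\phi\le3\rho^3$, and that $\partial_w\phi=\mu w$ with $\mu\ge1/\rho$.

In both cases there is $r>0$ such that (8) is nonnegative for $|x|<r$ and $0<|y|<r$. Choose $\Omega$ so small that, for all $x\in\Omega$, the set $\Omega_x$ lies in a ball contained in $R_x^{-1}(\{|y|<r\})$. Then $F_\pm\circ R_x$ is convex on every segment of this ball that avoids $R_x^{-1}(p)$. By continuity and $n\ge2$, it is convex on the whole ball. Hence $F_\pm$ are retraction-convex on $\Omega$.

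Since $\mathrm DF_\pm(0)\ne0$, the point $p$ is a trade-off point. Also, $F(y)\preceq F(x_0)$ implies $\phi(y)\le\phi(x_0)$, so $\omega_{x_0}$ is compact for $x_0$ near $p$.

*Step 2: the iteration for a straight pair.* Take $f_\pm=0$, $g_\pm=F_\pm$, $L=0$ and $\tilde L=1$. Suppose that the current iterate is $y=(a,0,w)$, with $a>0$ small and $|w|\le a^2$. Its successor $y^+$ minimizes
$$z\mapsto\phi(z)+|s(z)|+\tfrac12\|R_y^{-1}(z)\|^2.$$
Thus $\phi(y^+)\le\phi(y)$, which gives $\rho(y^+)\le2a$ and $y^+-y=O(a)$. The optimality condition is
$$\mathrm D\phi(y^+)+\theta\,\mathrm ds+(I+O(a))(y^+-y)=0,\qquad\theta\in\partial|\cdot|(s^+).$$
It forces $|\theta|<1$, and hence $s^+=0$. The remaining components give
$$a^+=a+O(a^2),\qquad(1+\mu(y^+))\,w^+=w+O(a^2).$$
Since $\mu(y^+)\ge1/(2a)$, we have $|w^+|=O(a^3)$, and so $|w^+|\le(a^+)^2$.

Start at $(a_0,0,0)$ with $a_0>0$ small. The bound $a_k^3\le\phi(x_k)\le\phi(x_0)$ keeps $a_k$ small, so the argument applies at every step. It gives $1/a_{k+1}\le1/a_k+C$, and hence $a_k\ge c/k$. Comparison with $p$ gives $u_0(x_k)\ge\phi(x_k)\ge a_k^3$. Since $u_0(x_k)\to0$ by Lemma 2, we also have $x_k\to p$.

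*Step 3: the iteration for a flat pair.* Take $f_\pm=F_\pm$ and $g_\pm=0$. These $C^2$ functions are $L$-retraction-smooth for some $L$. Fix $\tilde L=\sigma>\max\{L,2\}$. The step at $y$ minimizes
$$\mathrm D\phi(y)[\eta]+|\eta_s|+\tfrac\sigma2\|\eta\|^2.$$
Comparison with $\eta=0$ gives $\eta=O(|y|)$. As in Step 2, the optimality condition then forces $\eta_s=0$, and
$$(\eta_a,\eta_w)=-\sigma^{-1}(I+O(|y|))\big(3|y|a,\ (2+3|y|)w\big).$$
The successor $y^+=y+\eta+O(|\eta|^2)$ depends continuously on $y$. On the region
$$W=\{0<a\le a_0,\ |s|\le a,\ |w|\le a^2\}$$
we have $a\le|y|\le2a$, and therefore
$$a^+=a-3|y|a/\sigma+O(a^3),\qquad s^+=s+O(a^4),\qquad w^+=(1-2/\sigma)w+O(a^3).$$
For small $a_0$, this implies
$$2a^2/\sigma\le a-a^+\le7a^2/\sigma<a,\qquad|w^+|\le(a^+)^2,\qquad|s^+-s|<a-a^+.\tag{10}$$

Consider the orbits starting at $(a_0,s_0,0)$ with $|s_0|\le a_0$. By (10), the first point of an orbit outside $W$ satisfies either $s>a$ or $s<-a$. Let $J_+$ and $J_-$ be the corresponding disjoint sets of initial values $s_0$.

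The last inequality in (10) shows that a point of $W$ with $s=\pm a$ exits on the same side in one step. Hence $\pm a_0\in J_\pm$. It also shows that an orbit exiting on one side has never touched the other. By continuity, $J_+$ and $J_-$ are therefore relatively open in $[-a_0,a_0]$. Since this interval is connected, some orbit stays in $W$ forever.

Along this orbit, (10) gives $a_k\to0$ and $a_k\ge c/k$. Hence $x_k\to p$, and
$$u_0(x_k)\ge\phi(x_k)-\phi(0,s_k,0)\ge a_k^3.\qquad∎$$

**Remark 2.** The restriction to trade-off points is needed for every retraction. In the same chart, let all objectives equal $|y|^\nu$, with $\nu\ge4$ even and $g_i=0$. The argument of Step 1, with $Q_y(u)=|y|^{\nu-2}|u|^2$, shows that they are retraction-convex near $0$. The iteration satisfies $|y^+|\ge|y|-C|y|^{\nu-1}$, so $u_0(x_k)\ge ck^{-\nu/(\nu-2)}$ for small $x_0\ne0$. Without the restriction, the exponent in the $\mathcal O(1/k)$ bound cannot be improved.

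## 5 Application to standard retractions

A product retraction on a Riemannian product always has flat pairs. Indeed, take $v$ tangent to one factor and $\zeta$ tangent to the other. Then $A_x^p(v,\cdot)$ takes values in the first factor and is orthogonal to $\zeta$. This covers $R_x(\eta)=x+\eta$ on $\mathbb R^n$, and the exponential map of any manifold that is locally a product.

### 5.1 The exponential map

Let $R=\operatorname{Exp}$. For small $\xi\in T_p\mathcal M$, let $H_\xi$ be the Hessian at $p$ of $\frac12d(\cdot,\operatorname{Exp}_p\xi)^2$, and put $\Phi_v(\xi):=\langle H_\xi v,v\rangle$. Up to a constant factor, the second derivative of $\Phi_v$ is the Ma–Trudinger–Wang tensor [10]. We need its first derivative.

**Lemma 3.** *For $x=\operatorname{Exp}_p\xi$, we have $\langle\zeta,A_x^p(v,v)\rangle=\mathrm D\Phi_v(\xi)[\zeta]$. Hence an orthonormal pair $(v,\zeta)$ is straight if and only if $\mathrm D\Phi_v(\xi)[\zeta]=0$ for all small $\xi$.*

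*Proof.* Let $\gamma(t)=\operatorname{Exp}_p(tv)$. The derivative of $\frac12d(\gamma(t),\operatorname{Exp}_p\xi)^2$ with respect to $\xi$, in the direction $\zeta$, is
$$-\big\langle\operatorname{Exp}_x^{-1}\gamma(t),\ \mathrm D\operatorname{Exp}_p(\xi)[\zeta]\big\rangle.$$
The adjoint of $\mathrm D\operatorname{Exp}_p(\xi)$ is $\mathrm D\operatorname{Exp}_x(\operatorname{Exp}_x^{-1}p)$, because the Wronskian of two Jacobi fields is constant. So the derivative equals $-\langle\Lambda_x(p,\gamma(t)),\zeta\rangle$ plus a term independent of $t$. Differentiate twice at $t=0$ and use (2). The last assertion follows from $A_p^p=0$. ∎

**Theorem 3.** *Let $R=\operatorname{Exp}$. If $(v,\zeta)$ is straight, then the parallel transport of $\zeta$ along $t\mapsto\operatorname{Exp}_p(tv)$ is a Jacobi field near $t=0$. In particular, there is no straight pair at a point where no sectional curvature vanishes.*

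*Proof.* The symmetric operator $E_\xi:=H_\xi-I$ satisfies $E_\xi\xi=0$. For small $s\ne0$ and small $u$, it follows that
$$\Phi_v(sv+u)=1+s^{-2}\langle E_{sv+u}u,u\rangle.$$
The Hessian of $\Phi_v$ at $sv$ is thus $2s^{-2}E_{sv}$. Lemma 3 gives $H_{sv}\zeta=\zeta$.

Along the geodesic, let $Y$ and $Z$ be the Jacobi fields with initial data $(Y,Y')=(\zeta,0)$ and $(Z,Z')=(0,\zeta)$. The Jacobi field $J$ with $J(0)=\zeta$ and $J(s)=0$ satisfies $H_{sv}\zeta=-sJ'(0)$. Hence $J=Y-Z/s$, and so $Z(s)=sY(s)$ for all small $s$. Substituting this into the Jacobi equation gives $Y'=0$. In particular, $\mathrm{Rm}(\zeta,v)v=0$. ∎

Theorem 3 does not settle spaces that contain totally geodesic flat surfaces, such as most Grassmannians. There the fourth-order term of $\Phi_v$ decides. We call a symmetric space *irreducible* if it is not locally a Riemannian product. The standard facts on homogeneous spaces used below can be found in [16, 17].

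**Theorem 4.** *The exponential map has no straight pairs in either of the following cases:*

1. *$\mathcal M$ is an irreducible symmetric space;*
2. *$\mathcal M=G/K$, where $G$ is compact and connected with simple Lie algebra, $K$ is closed, and the metric is induced by a bi-invariant metric on $G$.*

*Proof.* Write $\mathfrak g=\mathfrak k\oplus\mathfrak m$, with $T_p\mathcal M=\mathfrak m$ and $[\mathfrak k,\mathfrak m]\subset\mathfrak m$. In case 1, $\mathfrak g$ is the transvection algebra. It is semisimple, and $\mathfrak k=[\mathfrak m,\mathfrak m]$ acts irreducibly on $\mathfrak m$. In case 2, $\mathfrak m=\mathfrak k^\perp$. In both cases the metric extends to an inner product on $\mathfrak g$ for which the operators $\operatorname{ad}_\xi$, $\xi\in\mathfrak m$, are all skew-symmetric or all symmetric.

Let $v$ be a unit vector, and let $\Phi^{(j)}$ be the homogeneous Taylor term of $\Phi_v$ of degree $j$. We first show that
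$$|\Phi^{(2)}(\xi)|\ge\tfrac1{12}\|[\xi,v]\|^2,\qquad|\Phi^{(4)}(\xi)|\ge\tfrac1{720}\|[\xi,[\xi,v]]\|^2.\tag{11}$$
Put $T=\operatorname{ad}_\xi$. In any symmetric space, the Jacobi operator $\mathcal R=\mathrm{Rm}(\cdot,\xi)\xi$ is parallel along the geodesic with velocity $\xi$, so
$$H_\xi=\sqrt{\mathcal R}\cot\sqrt{\mathcal R}=I-\tfrac13\mathcal R-\tfrac1{45}\mathcal R^2+O(\|\xi\|^6).$$
In case 1 we have $\mathcal R=-T^2$, which proves (11).

In case 2 we compute on $G$ and minimize along the fibers, in the spirit of the treatment of submersions in [11]. On $G$ we have $\mathcal R=-T^2/4$. The Hessian of $\frac12d_G(\cdot,e^\xi)^2$ at the identity is therefore
$$\chi=I+\tfrac1{12}T^2-\tfrac1{720}T^4+O(\|\xi\|^6).$$
For small $\xi$ and $t$, the distance between $\operatorname{Exp}_p\xi$ and $\operatorname{Exp}_p(tv)$ is the minimum of $d_G(e^\xi,e^{tv}e^z)$ over small $z\in\mathfrak k$. By the Baker–Campbell–Hausdorff formula, up to terms of order three in $(t,z)$,
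$$\tfrac12d_G(e^\xi,e^{tv}e^z)^2=\tfrac12\|\xi\|^2-t\langle\xi,v\rangle-\tfrac t2\langle Tv,z\rangle+\tfrac12\langle\chi(tv+z),tv+z\rangle.$$
At $t=0$, the minimizer $z=0$ is nondegenerate. The implicit function theorem gives
$$\Phi_v(\xi)=\min_{z\in\mathfrak k}\big\{\langle\chi(v+z),v+z\rangle-\langle Tv,z\rangle\big\}=\langle\chi v,v\rangle-\langle(\Pi\chi|_{\mathfrak k})^{-1}b,b\rangle.$$
Here $\Pi$ is the orthogonal projection onto $\mathfrak k$, and
$$b=\Pi\big(\tfrac12Tv-\chi v\big)=\tfrac12\Pi Tv-\tfrac1{12}\Pi T^2v+O(\|\xi\|^4).$$
Since $\langle(\Pi\chi|_{\mathfrak k})^{-1}b,b\rangle=\|b\|^2+\frac1{12}\|Tb\|^2+O(\|\xi\|^6)$, we obtain
$$\begin{aligned}-\Phi^{(2)}&=\tfrac1{12}\|Tv\|^2+\tfrac14\|\Pi Tv\|^2,\\-\Phi^{(4)}&=\tfrac1{720}\|T^2v\|^2+\tfrac1{144}\|\Pi T^2v\|^2+\tfrac1{48}\|T\Pi Tv\|^2.\end{aligned}$$
This proves (11) in case 2.

Suppose now that $(v,\zeta)$ is straight. By Lemma 3, each polynomial $\Phi^{(j)}$ is invariant under translations along $\zeta$. Hence $\Phi^{(2)}(\zeta)=0$, and (11) gives $[\zeta,v]=0$. For $w\in\mathfrak m$, the value $\Phi^{(4)}(w+t\zeta)$ is independent of $t$. By (11), the vector $[w+t\zeta,[w,v]]$ stays bounded as $t\to\infty$. Therefore
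$$\operatorname{ad}_\zeta\operatorname{ad}_v=0\quad\text{on }\mathfrak m.$$

The two operators commute, and $\operatorname{ad}_v\mathfrak k\subset\mathfrak m$. It follows that $\operatorname{ad}_\zeta\operatorname{ad}_v^2=0$ on all of $\mathfrak g$. Since $\operatorname{ad}_v$ is symmetric or skew-symmetric, it has the same range as its square, and $\mathfrak g=\ker\operatorname{ad}_v\oplus[v,\mathfrak g]$. Thus $\zeta$ commutes with the subalgebra $\mathfrak i$ generated by $[v,\mathfrak g]$.

This subalgebra is an ideal, because $\ker\operatorname{ad}_v$ normalizes $[v,\mathfrak g]$. It is nonzero, because $\mathfrak g$ has trivial center. In case 2, simplicity gives $\mathfrak i=\mathfrak g$. In case 1, the space $\mathfrak i\cap\mathfrak m$ is $\mathfrak k$-invariant and contains $[v,\mathfrak k]$, which is nonzero by irreducibility and $n\ge2$. So $\mathfrak m\subset\mathfrak i$, and again $\mathfrak i=\mathfrak g$. In both cases $\zeta$ is central, a contradiction. ∎

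Theorems 1, 2 and 4, together with the observation on products, give the following classification.

**Corollary 2.** *Let $\mathcal M$ be a symmetric space and $R=\operatorname{Exp}$. The following are equivalent:*

1. *$\mathcal M$ is irreducible;*
2. *under Assumption 1, every RMPGM sequence converging to a trade-off point converges R-linearly;*
3. *statement 2 holds for smooth problems.*

For example, the property holds on $\mathrm{SO}(3)$ and on $\mathrm{SO}(N)$ for $N\ge5$, and it fails on $\mathrm{SO}(4)$. It holds on all real Grassmannians of dimension at least two except $\mathrm{Gr}(2,4)$. For the affine-invariant metric, it holds on positive definite matrices of determinant one and fails on the full cone. Case 2 of Theorem 4 adds the Stiefel manifolds $\mathrm{SO}(N)/\mathrm{SO}(N-r)$ with the canonical metric, for $N=3$ and $N\ge5$.

### 5.2 Second-order and polar retractions

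A retraction is of second order if $A_y^y=0$ for all $y$. For smooth problems, nonzero curvature suffices for every such retraction.

**Proposition 5.** *A second-order retraction has no flat pair at a point where no sectional curvature vanishes.*

*Proof.* Let $A_p$ be the tensor field $y\mapsto A_p^y$. The connection $\nabla-A_p$ is the Euclidean connection of the chart $R_p^{-1}$, so it has zero curvature. Since $A_p^p=0$, at $p$ we have
$$\mathrm{Rm}(\xi,w)v=(\nabla_\xi A_p)(w,v)-(\nabla_wA_p)(\xi,v).$$
Differentiating the identity $A_y^y=0$ shows that $\nabla_\xi A_p$ is minus the derivative of $x\mapsto A_x^p$ at $p$ in the direction $\xi$. For a flat pair $(v,\zeta)$, both terms on the right are therefore orthogonal to $\zeta$. Taking $\xi=\zeta$ and $w=v$ gives a plane of zero curvature. ∎

On $\mathrm{St}(N,r)=\{Y\in\mathbb R^{N\times r}:Y^\top Y=I\}$, the polar retraction is
$$R_X(\eta)=(X+\eta)(I+\eta^\top\eta)^{-1/2}.$$
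It is the nearest-point projection of $X+\eta$ onto the manifold [18]. For $r=1$ it is the usual normalization on the sphere.

**Theorem 6.** *Let $N\ge3$ and $1\le r<N$. At every point of $\mathrm{St}(N,r)$, the polar retraction has a straight pair but no flat pair. Under Assumption 1, convergence to trade-off points is therefore always linear for smooth problems, and it can be sublinear for composite problems.*

*Proof.* We use the Euclidean metric. At $p=Y$, the second fundamental form is
$$\mathrm{II}(V,W)=-Y\operatorname{sym}(V^\top W),\qquad\operatorname{sym}B:=\tfrac12(B+B^\top).$$

*A straight pair.* Choose a unit vector $z$ with $z^\top Y=0$. Since $\dim\mathrm{St}(N-1,r)\ge1$, there is a unit tangent vector $v$ with $z^\top v=0$. Put $\zeta=ze^\top$ for a unit vector $e\in\mathbb R^r$.

For any base point $x$ near $p$, the curve $c_v$ is the polar factor of a line $\ell(t)=c_v(t)S(t)$, where $S(t)$ is positive definite. Both $\ell(0)=YS(0)$ and $\dot\ell=vS(0)+Y\dot S(0)$ are annihilated by $z^\top$. Hence $z^\top c_v(t)=0$ for all small $t$, and $\langle\zeta,A_x^p(v,v)\rangle=0$.

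*No flat pair.* Let $x=\operatorname{Exp}_p\xi$ and $u,\zeta\in T_p\mathcal M$. The curve $c_u$ is the projection of a line $\ell$ in $x+T_x\mathcal M$. The field $\nu=\ell-c_u$ is normal along $c_u$, and $\nu(0)=O(\|\xi\|^2)$. By the Weingarten equation, the tangential part of $\dot\nu(0)$ is also $O(\|\xi\|^2)$. Since $u+\dot\nu(0)=\dot\ell$ belongs to $T_x\mathcal M$, we get
$$\dot\nu(0)=\mathrm{II}(\xi,u)+O(\|\xi\|^2).$$
Let $Z$ be the parallel transport of $\zeta$ along $c_u$, so that $\dot Z(0)=\mathrm{II}(u,\zeta)$. Differentiate $\langle\nu,Z\rangle=0$ twice and use $\ddot\nu=-\ddot c_u$. This gives
$$\langle\zeta,A_x^p(u,u)\rangle=2\langle\mathrm{II}(\xi,u),\mathrm{II}(u,\zeta)\rangle+O(\|\xi\|^2).$$

If $(v,\zeta)$ is flat, polarization yields
$$\langle\mathrm{II}(\xi,v),\mathrm{II}(w,\zeta)\rangle+\langle\mathrm{II}(\xi,w),\mathrm{II}(v,\zeta)\rangle=0$$
for all tangent vectors $\xi,w$. The choice $\xi=\zeta$, $w=v$ gives $\mathrm{II}(v,\zeta)=0$. Hence
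$$\langle\operatorname{sym}(v^\top\xi),\operatorname{sym}(\zeta^\top w)\rangle=0\qquad\text{for all tangent }\xi,w.\tag{12}$$
Taking $\xi=v$ and $w=\zeta$ gives $v\zeta^\top=0$.

Choose nonzero vectors $e\in\operatorname{range}v^\top$ and $e'\in\operatorname{range}\zeta^\top$. Then $ve'=0$ and $\zeta e=0$. Since $I-\frac12YY^\top$ is invertible, some $z\in\mathbb R^N$ satisfies $v^\top(I-\frac12YY^\top)z=e$. Put
$$\xi=ze'^\top-Y\operatorname{sym}(Y^\top ze'^\top).$$
This vector is tangent. It satisfies $v^\top\xi=ee'^\top$, because $v^\top Ye'=-Y^\top ve'=0$. In the same way we find a tangent vector $w$ with $\zeta^\top w=e'e^\top$. Then (12) gives $\operatorname{sym}(ee'^\top)=0$, which is impossible for nonzero $e$ and $e'$. ∎

## 6 Conclusion

For retraction-convex multiobjective problems, the retraction alone decides whether sublinear convergence to a trade-off point is possible. Straight pairs are the exact obstruction to a linear rate for composite problems, and flat pairs are the exact obstruction for smooth problems. Without these pairs, the $\mathcal O(1/k)$ rate and $\mathcal O(\epsilon^{-2})$ complexity of [5] improve at trade-off points to a linear rate and $\mathcal O(\log(1/\epsilon))$ complexity. The results also show that retraction-convexity on a curved manifold is a stronger hypothesis than its Euclidean counterpart.

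The linear rate is asymptotic. Its constant depends on the problem and is obtained by compactness, so explicit estimates remain to be found. We have also not decided whether the exponential map of the Euclidean metric on a general Stiefel manifold has straight pairs.
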